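# WindowKM++: Exact *k*-Means++ Seeding and Coresets on Sliding Windows

Claude

*Autonomous unpublished manuscript*

We study $k$-means clustering of the most recent points of a data stream. The points come from a Euclidean space or an arbitrary finite metric space, and the stream is fixed in advance. Nonzero distances lie between $1$ and $\Delta$, and a window has at most $n$ points. Our algorithm, WindowKM++, stores $O(k\log(n\Delta))$ points in expectation. For any window named at query time, it returns centers that have exactly the distribution of the $k$-means++ seeding on that window.

We also prove a lower bound, which holds in high dimension for $2\le k\le\sqrt n$. Every constant-factor approximation algorithm that takes its centers from stored input points must store $\Omega(\min\{n,k\log(n\Delta)\})$ points, even if it may return more than $k$ centers. In this setting, the two bounds determine up to a constant factor the memory needed for exact seeding and for constant-factor approximation with $2k$ centers.

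With constant probability, a variant of the algorithm gives a constant-factor approximation with $k$ centers from $O(k\log k\log(n\Delta))$ points. In an $N$-point metric space it gives a $(k,\varepsilon)$-coreset from $O(k\varepsilon^{-2}\log N\log(n\Delta))$ points, which is one logarithmic factor above the offline optimum. The analysis also bounds the total online sensitivity of $k$-means by $O(k\log(n\Delta))$, where the earlier bound had a squared logarithm.

Additional Key Words and Phrases: Clustering, coresets, sliding windows, $k$-means++, lower bounds

## 1. INTRODUCTION

Clustering summarizes a dataset by a few representatives. In $k$-means clustering, the representatives are $k$ centers, and each point pays its squared distance to the nearest one. When the data arrives as a stream, the centers have to be computed from a small summary. Often only recent data is of interest. The *sliding-window model* captures this by asking for a clustering of the latest points alone.

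The standard way to choose initial centers is the $k$-means++ seeding of Arthur and Vassilvitskii [2007]. It draws one center at a time, with probabilities that depend on all centers drawn so far. Ackermann et al. [2012] set out to bring this procedure to data streams. Their algorithm StreamKM++ applies a tree-based approximation of the seeding to blocks of the stream and merges the results. With the parameters they recommend, it keeps $O(k\log n)$ points of a stream of length $n$. Its output is not a $k$-means++ seed of the input, and their coreset theorem needs a sample whose size is exponential in the dimension. Moreover, a point cannot be taken out again once it has been merged.

Windows make the task harder. The expiry of a single point can change all sampling probabilities, and a point that looks negligible now may later have to become a center. In this article, we show that $O(k\log n)$ points nevertheless suffice to run the seeding exactly on every window, if distances are polynomially bounded. We also show that this many points are necessary.

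### 1.1. Related Work

Babcock et al. [2003] gave the first sliding-window algorithm for metric $k$-median. It returns $2k$ centers and needs memory polynomial in $n$ for a constant ratio. Braverman et al. [2016] reached a constant ratio with memory $O(k^3\log^6 n)$ for polynomially bounded distances. Borassi et al. [2020] reduced the memory to $k\cdot\mathrm{polylog}(n\Delta)$. They keep sketches of Meyerson [2001], whose size already carries a logarithmic factor, for each of logarithmically many guesses of the optimal cost.

In Euclidean space, Epasto et al. [2022] and Woodruff et al. [2023] obtain $(1+\varepsilon)$-approximations. The latter use coresets of size $k\varepsilon^{-4}\,\mathrm{polylog}(n\Delta/\varepsilon)$. For points in $[\Delta]^d$, Cohen-Addad et al. [2023] bound the total online sensitivity by $O(k\log^2(nd\Delta))$. This quantity governs how many points importance sampling selects from a stream. If points never expire, Euclidean coresets can be maintained in a number of words independent of $n$ [Cohen-Addad et al. 2025].

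Variants of $k$-means++ for large inputs were given by Ailon et al. [2009], Bahmani et al. [2012], and Cohen-Addad et al. [2020]. They change the output distribution. Makarychev et al. [2020] describe the seeding as a race of exponential clocks and reproduce its distribution in several passes.

We use this race. We also use the principle of judging a point only against newer points. It underlies the window sampling of Babcock et al. [2002] and the reverse online leverage scores of Braverman et al. [2020].

### 1.2. Our Contribution

The following results hold in the model of Section 2.3.

*Exact seeding (Theorem 3.1).* WindowKM++ stores $O(k\log(n\Delta))$ points in expectation and returns an exact $k$-means++ seed of any window. It never fails, and only its memory is random. In expectation, it therefore gives an $O(\log k)$-approximation with $k$ centers and a constant-factor approximation with $2k$ centers.

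*Coresets (Theorem 4.1 and its corollaries).* A weighted version gives constant-factor approximations with $k$ centers, coresets in finite metric spaces and in $\mathbb R^d$, and the bound on the total online sensitivity.

*Lower bound (Theorem 5.1).* Let $k\le\sqrt n$ and let the dimension be unrestricted. Among algorithms that return stored input points, the memory of WindowKM++ is optimal up to a constant factor. This holds for exact seeding and for constant-factor approximation with $2k$ centers. For constant-factor approximation with only $k$ centers, a gap of $O(\log k)$ remains.

The main difficulty is to obtain a single logarithm. As a window is extended into the past, its optimal cost can double $\log(n\Delta)$ times, and between two doublings each of $k$ clusters can double in size $\log n$ times. Counting scale by scale multiplies these numbers. Lemma 3.4 shows by a deterministic packing argument that they only add up.

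This article is theoretical. We have not optimized constants, and we claim only that an update takes time polynomial in the number of stored points.

## 2. PRELIMINARIES

### 2.1. *k*-Means Clustering

Let $(X,\mathrm D)$ be either $\mathbb R^d$ with the Euclidean distance or a finite metric space. A *center set* is a nonempty set $C\subseteq X$ with $|C|\le k$. We write $\mathrm D(p,C)=\min_{c\in C}\mathrm D(p,c)$ and

$$\mathrm{cost}(P,C)=\sum_{p\in P}\mathrm D^2(p,C),\qquad \mathrm{cost}_w(P,C)=\sum_{p\in P}w_p\,\mathrm D^2(p,C).$$

The minimum of $\mathrm{cost}(P,C)$ over all center sets is denoted by $\mathrm{cost}^*_k(P)$. Different items of a stream count as different points, even if they share a location.

Since $\sqrt{\mathrm D}$ is again a metric, our upper bounds for finite metric spaces also cover $k$-median. Throughout, $k,n,\Delta\ge2$, $\log$ is the binary logarithm, and $x_+=\max\{x,0\}$.

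### 2.2. Definition of Coresets

*Definition 2.1.* Weights $w_p\ge0$ on $P$ form an *$\varepsilon$-coreset for a family $\mathcal C$* of center sets if

$$|\mathrm{cost}_w(P,C)-\mathrm{cost}(P,C)|\le\varepsilon\cdot\mathrm{cost}(P,C)\quad\text{for all }C\in\mathcal C.$$

If $\mathcal C$ contains all center sets, they form a *$(k,\varepsilon)$-coreset*. Only points of positive weight have to be stored.

### 2.3. Streaming Model

Points arrive one at a time. Their order is arbitrary, but the stream does not depend on the random choices of the algorithm. All nonzero distances between stream points lie in $[1,\Delta]$. A *window* consists of the latest $i$ points for some $i\le n$. Probability statements refer to an arbitrary fixed time and window.

Memory is measured by the number of stored points. Our algorithms keep $O(1)$ numbers with each stored point. They compute with real numbers and can draw exponential random variables.

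### 2.4. The *k*-Means++ Seeding

The seeding chooses its first center uniformly from $P$. Given the current centers $C$, it chooses $p$ next with probability $\mathrm D^2(p,C)/\mathrm{cost}(P,C)$. It stops after $k$ centers, or earlier if the cost is zero.

**Lemma 2.2** ([Arthur and Vassilvitskii 2007; Wei 2016]). *The expected cost of the seeding is $O(\log k)\cdot\mathrm{cost}^*_k(P)$ after $k$ centers and $O(1)\cdot\mathrm{cost}^*_k(P)$ after $2k$ centers.*

We use the following form of the exponential race of Makarychev et al. [2020]. Every point $p\in P$ has a *height* $a_p>0$. At time $0$, the lowest point $c_1$ becomes a center. Let $C_\tau$ be the set of centers at time $\tau$, and define the *load* of $p$ by

$$L_p(\tau)=a_{c_1}^2+\int_0^\tau \mathrm D^2(p,C_u)\,du .$$

A point becomes a center when its load reaches $a_p^2$. Its load then stops growing, so

$$L_p(\tau)\le a_p^2\quad\text{for all }p\text{ and }\tau. \tag{1}$$

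Let $\mathrm{Race}_k(P)$ be the list of the first $k$ centers, or of all centers if there are fewer. With the random heights used below, ties have probability zero.

**Lemma 2.3.** *If the values $a_p^2$ are independent and exponentially distributed with rate $1$, then $\mathrm{Race}_k(P)$ has the distribution of the $k$-means++ seeding.*

*Proof.* The first center is uniform by symmetry. Condition on the race up to a moment at which a center is added. By memorylessness, the values $a_p^2-L_p$ of the remaining points are again independent exponential variables of rate $1$. The value of $p$ decreases at speed $\mathrm D^2(p,C)$. Hence it reaches zero first with probability $\mathrm D^2(p,C)/\mathrm{cost}(P,C)$. □

## 3. THE SLIDING-WINDOW ALGORITHM

The algorithm discards a point as soon as newer points prove that it cannot be among the first $k$ centers of the race. Such a proof has two parts. One part shows that $k$ centers appear early, and the other shows that the point comes late.

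For $s>0$, we call a set of points *$s$-separated* if any two of them satisfy

$$s\cdot \mathrm D(p,q)\ge a_p+a_q .$$

The *greedy selection* from a set $Q$ visits the points by increasing height. It takes a point whenever the selection stays $s$-separated. Let $\mathrm{slope}(Q)$ be the smallest $s$ for which it takes at least $k$ points, and let $\mathrm{slope}(Q)=\infty$ if there is no such $s$. The slope can be found in polynomial time by trying all values $(a_p+a_q)/\mathrm D(p,q)$.

The *threshold* of a point $p$ with respect to $Q$ is

$$\mathrm{thr}(p,Q)=\min_{q\in Q}\bigl(a_q+\mathrm{slope}(Q)\cdot \mathrm D(p,q)\bigr),$$

where $\infty\cdot0=0$ and $\min\emptyset=\infty$. It does not depend on the height of $p$.

WindowKM++ maintains a list $S$ by Algorithm 3.1. On a query for a window $P$, it returns $\mathrm{Race}_k(S\cap P)$. It does not need to know $\Delta$.

**ALGORITHM 3.1.** Update($x$)

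```
1  draw a_x > 0 such that a_x^2 is exponential with rate 1
2  θ_x ← ∞; add x to S
3  remove from S any point that is not among the latest n
4  for each p in S, from the newest to the oldest
5      Q ← the points now in S that are newer than p
6      θ_p ← min{ θ_p, thr(p,Q) }
7      if a_p > θ_p then remove p from S
```

**Theorem 3.1.** *For every window $P$, the output of WindowKM++ has exactly the distribution of the $k$-means++ seeding on $P$. At any fixed time, the expected size of $S$ is $O(k\log(n\Delta))$. For $0<\delta\le1/2$, the size is $O(k\log(n\Delta/\delta))$ with probability at least $1-\delta$.*

### 3.1. Proof of Theorem 3.1: The Distribution

**Lemma 3.2.** *If $p\in\mathrm{Race}_k(P)$ and $Q\subseteq P$, then $a_p\le\mathrm{thr}(p,Q)$.*

*Proof.* Let $p$ become a center at time $\tau$, and let $s=\mathrm{slope}(Q)$.

We first show that $\tau\le s^2$, assuming that $s$ is finite. Distances to the centers do not increase with time, and $a_{c_1}>0$. So (1) gives $s\cdot\mathrm D(q,C_{s^2})<a_q$ for every $q\in P$. By the triangle inequality, two $s$-separated points cannot have the same nearest center in $C_{s^2}$. Since $Q$ contains $k$ points that are $s$-separated, we have $|C_{s^2}|\ge k$, and thus $\tau\le s^2$.

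Now let $q\in Q$. At all times $u$, we have $\mathrm D(p,C_u)\le \mathrm D(q,C_u)+\mathrm D(p,q)$. Minkowski's inequality and (1) give

$$a_p=\sqrt{L_p(\tau)}\le\sqrt{L_q(\tau)}+\sqrt\tau\,\mathrm D(p,q)\le a_q+s\,\mathrm D(p,q).\qquad\square$$

Let $P$ be a window and $p\in\mathrm{Race}_k(P)$. Every set $Q$ that was used for $p$ in line 5 consists of newer points, so it lies in $P$. By Lemma 3.2, $p$ has not been removed. Hence $S\cap P$ contains all of $\mathrm{Race}_k(P)$.

Loads depend only on the centers chosen so far. By induction on these centers, $\mathrm{Race}_k(S\cap P)=\mathrm{Race}_k(P)$. Lemma 2.3 now gives the first statement of the theorem.

### 3.2. Proof of Theorem 3.1: The Memory

**Claim 3.3.** *If $Q$ contains $k$ points that are $s$-separated, then $\mathrm{slope}(Q)\le2s$.*

*Proof.* Run the greedy selection with parameter $2s$, and let $p$ be one of the $k$ points. Either $p$ is selected, or some selected point $g$ has $a_g\le a_p$ and $2s\,\mathrm D(p,g)<a_p+a_g$. In both cases, some selected point is at distance less than $a_p/s$ from $p$. By separation, these selected points are distinct for distinct $p$. □

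The next lemma is the core of the analysis. It counts the points that lie well below their thresholds.

**Lemma 3.4.** *Let $z_1,\dots,z_m$ be stream points with heights $a_1,\dots,a_m$, any two of which differ by a factor of at most $A$. Suppose that for each $i$ there is a set $Q_i\supseteq\{z_1,\dots,z_{i-1}\}$ with*

$$50\,a_i\le\mathrm{thr}(z_i,Q_i). \tag{2}$$

*Then $m\le 11k\log(4A\Delta)$.*

*Proof.* Call $z_j$ a *rival* of $z_i$ if $j<i$ and $a_j\le2a_i$. A point without a rival has less than half the height of every earlier point. So there are at most $1+\log A$ such points.

For every other point $z_i$, let $u_i$ be a nearest rival and let $\ell_i=\mathrm D(z_i,u_i)$. By (2), $\ell_i\neq0$, so $1\le\ell_i\le\Delta$. Define integers $h_i$ and $e_i$ by

$$2^{h_i}\le a_i<2^{h_i+1},\qquad 2^{e_i}\le\ell_i<2^{e_i+1}.$$

The *type* of $i$ is the pair $(h_i-e_i,\ e_i\bmod5)$. There are at most $5\log(4A\Delta)$ types. It therefore suffices to show that each type has at most $2k$ indices.

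Suppose that some type has more. Let $I$ consist of its first $2k$ indices, and let $i^*$ be the next one. Let $\sigma$ be the common value of $2^{h_i-e_i}$. We will find $k$ points that are $12\sigma$-separated among the points $z_i,u_i$ with $i\in I$.

*One level.* The *level* of $i$ is $2^{e_i}$. Let $I_\lambda$ be the set of indices in $I$ of level $\lambda$. Their heights lie in $[\sigma\lambda,2\sigma\lambda)$. So for any two of them, the earlier point is a rival of the later one. Consequently, the points $z_i$ with $i\in I_\lambda$ have pairwise distances at least $\lambda$.

Extend these points to a maximal set

$$Z_\lambda\subseteq\{z_i,u_i: i\in I_\lambda\}$$

with pairwise distances at least $\lambda$. All its points have height less than $4\sigma\lambda$.

Every $x\in Z_\lambda$ has another point of $Z_\lambda$ within distance $3\lambda$. To see this, note that $x$ belongs to a pair $\{z_i,u_i\}$ whose other member $y$ satisfies $\lambda\le\mathrm D(x,y)<2\lambda$. By maximality, some $x'\in Z_\lambda$ has $\mathrm D(x',y)<\lambda$. This point differs from $x$.

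*Combining the levels.* We process the levels in decreasing order, starting with an empty set $F$. A point that enters $F$ at level $\lambda$ receives the radius $R_x=\lambda/3$. We maintain the invariant

$$\mathrm D(x,y)\ge R_x+R_y+\min\{R_x,R_y\}\quad\text{for distinct }x,y\in F. \tag{3}$$

At level $\lambda$, we delete every $y\in F$ with $\mathrm D(y,Z_\lambda)<R_y+2\lambda/3$, and then we insert all of $Z_\lambda$. This preserves (3).

If $y$ is deleted, then the ball of radius $R_y+4\lambda$ around $y$ contains at least two points of $Z_\lambda$. Different levels of one type differ by a factor of at least $32$, so all earlier radii are at least $32\lambda/3>8\lambda$. By (3), the balls around the deleted points are therefore disjoint. Hence at most $|Z_\lambda|/2$ points are deleted, and $|F|$ grows by at least $|Z_\lambda|/2\ge|I_\lambda|/2$.

In the end, $|F|\ge k$. Every $x\in F$ has height less than $12\sigma R_x$, so $F$ is $12\sigma$-separated by (3). All points of $F$ precede $z_{i^*}$, and Claim 3.3 gives $\mathrm{slope}(Q_{i^*})\le24\sigma$. Since $\sigma\ell_{i^*}<2a_{i^*}$, the rival $u_{i^*}$ shows that

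$$\mathrm{thr}(z_{i^*},Q_{i^*})\le2a_{i^*}+24\sigma\ell_{i^*}<50\,a_{i^*}.$$

This contradicts (2). □

We can now bound the size of $S$. Fix a time, and consider the latest $n$ points. For each such point $p$, let $\theta_p$ be the minimum of $\mathrm{thr}(p,Q)$ over all updates since its arrival, where $Q$ is the set of newer points that remain in $S$ after the update. We use this definition even if $p$ has been removed. Then

$$p\in S\iff a_p\le\theta_p .$$

The treatment of a point never depends on older points. So $\theta_p$ is determined by the heights of the points newer than $p$.

We reveal the heights from the newest point to the oldest. The conditional probability of $p\in S$ is $\pi_p=1-e^{-\theta_p^2}$. Call $p$ *strong* if $50a_p\le\theta_p$. By concavity, this event has conditional probability

$$1-e^{-\theta_p^2/2500}\ge\pi_p/2500 .$$

Strong points belong to $S$. Listed from the newest to the oldest, they satisfy (2) with the sets $Q$ of the last update. Let $Y$ be their number, and let $\eta=\delta/4$. With probability at least $1-2\eta$, all squared heights lie in $[\eta/n,\,n/\eta]$. In that case, Lemma 3.4 gives

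$$Y\le11k\log(4n\Delta/\eta).$$

If indicators $J_i$ have conditional means $q_i$, then $\exp\bigl(\sum_i(\xi J_i-(e^\xi-1)q_i)\bigr)$ has expectation at most $1$ for every real $\xi$. We apply this with $\xi=1$ to the stored points and with $\xi=-1$ to the strong points. By Markov's inequality, each of the bounds

$$|S|\le2\sum_p\pi_p+\ln\frac1\eta,\qquad \sum_p\pi_p\le5000\Bigl(Y+\ln\frac1\eta\Bigr)$$

fails with probability at most $\eta$. Together, these estimates give the tail bound of the theorem. Integrating the tail bound gives the bound on the expectation. □

## 4. CORESET CONSTRUCTION

A stored point knows the conditional probability with which it was kept, so it can be given an unbiased weight. To make the weights concentrate, we take the median of several thresholds.

Let $\rho$ be an odd positive integer. We change Algorithm 3.1 in three places.

(1) Slopes are defined with $2k$ in place of $k$.

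(2) The value $a_x^2$ is exponential with rate $\rho$, and $x$ receives an independent uniform *color* from $\{1,\dots,\rho\}$.

(3) Line 6 uses the median of $\mathrm{thr}(p,Q_1),\dots,\mathrm{thr}(p,Q_\rho)$, where $Q_j$ consists of the points of color $j$ in $Q$.

We put $\pi_p=1-e^{-\rho\theta_p^2}$. The weight of $p$ is $w_p=1/\pi_p$ if $p\in S$, and $w_p=0$ otherwise.

**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Fix a window $P$, a nonempty finite family $\mathcal C$ of center sets, and $0<\varepsilon,\delta\le1/4$. Suppose that*

$$\rho\ge\frac{c_0}{\varepsilon^2}\Bigl(\log\frac k\delta+\frac{\log|\mathcal C|}{k}\Bigr).$$

*Then the following hold with probability at least $1-\delta$.*

*(a) The list has $O(\rho k\log(n\Delta/\delta))$ points.*

*(b) Every center set $C$ satisfies $\mathrm{cost}_w(P,C)=O(\mathrm{cost}(P,C))$ and $\mathrm{cost}(P,C)=O(\mathrm{cost}_w(P,C)+\mathrm{cost}_k^*(P))$.*

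*(c) The weights form an $\varepsilon$-coreset of $P$ for $\mathcal C$.*

### 4.1. Proof of Theorem 4.1

As before, $\theta_p$ is determined by the heights and colors of the newer points. Conditioned on them, $w_p$ has mean $1$.

For (a), call a point $p$ of color $j$ strong if $50a_p\le\theta_p\le\mathrm{thr}(p,Q_j)$, where $Q_j$ is taken from the last update. Since $\theta_p$ is at most the median, at least half of the colors satisfy the second inequality. So $p$ is strong with conditional probability at least $\pi_p/5000$. Lemma 3.4, with $2k$ in place of $k$, applies to the strong points of each color. The calculation of Section 3.2 then gives (a).

For the other parts, write $\mathrm{OPT}=\mathrm{cost}^*_k(P)$. The next lemma shows that thresholds are rarely too small. Its radii and its selection rule are adapted from Mettu and Plaxton [2003].

**Lemma 4.2.** *There are a partition of $P$ into at most $60k$ groups, a representative in $P$ for each group, and numbers $0<\mu_p\le1/10$, all depending only on $P$ and $k$, with the following properties. Let $G(p)$ be the group of $p$, let $f(p)$ be its representative, and let $e_p=\mathrm D(p,f(p))$. Then*

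$$\mu_p\ge\frac1{40|G(p)|},\qquad e_p^2\le\frac{40\,\mathrm{OPT}}k\,\mu_p,\qquad\sum_pe_p^2\le60\,\mathrm{OPT},\qquad\Pr[\theta_p^2<\mu_p]\le e^{-\rho/6}.$$

*Proof.* Assume first that $\mathrm{OPT}>0$. Let $C^*$ be an optimal center set and let $s^2=k/(10\,\mathrm{OPT})$. Define $r_p>0$ by

$$s^2\sum_{q\in P}\bigl(r_p-\mathrm D(p,q)\bigr)_+^2=\frac1{10}, \tag{4}$$

and put $\mu_p=s^2r_p^2$. The term $q=p$ shows that $\mu_p\le1/10$.

Suppose that the optimal cluster of $p$ has $\nu$ points and average cost $v$. At least half of its points are within distance $\sqrt{2v}$ of its center. So (4) implies

$$r_p\le\mathrm D(p,C^*)+\sqrt{2v}+\frac1{s\sqrt{5\nu}} .$$

Squaring and summing gives $\sum_pr_p^2\le3\bigl(3\,\mathrm{OPT}+k/(5s^2)\bigr)=15\,\mathrm{OPT}$. Hence $\sum_p\mu_p\le3k/2$.

*The groups.* Visit the points by increasing $r_p$. Select $p$ as a representative if its distance to every earlier representative is at least $2r_p$. The balls $B_f=\{q\in P:\mathrm D(q,f)<r_f\}$ around the representatives are disjoint. Every $p$ has a representative $f'$ with $r_{f'}\le r_p$ and $\mathrm D(p,f')<2r_p$.

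If $p$ lies in a ball $B_f$, we set $f(p)=f$. Otherwise we set $f(p)=f'$. If $p\in B_f$ and $f\ne f'$, then $2r_f\le\mathrm D(f,f')<r_f+2r_p$. So in all cases,

$$r_{f(p)}\le2r_p\quad\text{and}\quad e_p\le2r_p .$$

The second inequality gives both bounds on $e_p$. By (4), $|B_f|\ge1/(10\mu_f)$, so the first inequality gives $\mu_p\ge1/(40|G(p)|)$. Each group thus contributes at least $1/40$ to $\sum_p\mu_p$, and there are at most $60k$ groups.

*The thresholds.* We may generate the heights and colors as follows. Each point $q$ draws independent exponential variables $E_{q,1},\dots,E_{q,\rho}$ of rate $1$. Their minimum is $a_q^2$, and the index of the minimum is the color. For a fixed $p$, say that color $j$ *fails* if

- at least $k$ points $q\in P$ satisfy $E_{q,j}\le s^2\,\mathrm D^2(q,C^*)$, or
- some $q\in P$ satisfies $\sqrt{E_{q,j}}+s\,\mathrm D(p,q)<s\,r_p$.

The first event has probability at most $s^2\,\mathrm{OPT}/k=1/10$ by Markov's inequality. The second has probability at most $1/10$ by (4) and a union bound.

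Suppose that $j$ does not fail, and let $Q\subseteq P$ consist of points of color $j$. In an $s$-separated set, at most $k$ points satisfy $s\,\mathrm D(q,C^*)<a_q$, because such points have distinct nearest centers. Fewer than $k$ points of $Q$ violate this inequality. So $Q$ has no $s$-separated subset of size $2k$, and $\mathrm{slope}(Q)>s$. It follows that $\mathrm{thr}(p,Q)\ge sr_p=\sqrt{\mu_p}$.

Thus $\theta_p^2<\mu_p$ requires more than half of the colors to fail. They fail independently, each with probability at most $1/5$. By Hoeffding's inequality, this has probability at most $e^{-0.18\rho}\le e^{-\rho/6}$.

If $\mathrm{OPT}=0$, we form one group for each location and put $\mu_p=1/(10|G(p)|)$. All slopes are infinite, since there are at most $k$ locations. We say that $j$ fails if $E_{q,j}<\mu_p$ for some $q\in G(p)$, and conclude in the same way. □

Call $p$ *good* if $\theta_p^2\ge\mu_p$, and *bad* otherwise. This is determined by the newer points.

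**Claim 4.3.** *Let $\beta,V,y>0$, and let $b_p$ be fixed numbers with $|b_p|\le\beta\mu_p$ and $\sum_pb_p^2/\mu_p\le V$. Then*

$$\Pr\Bigl[\Bigl|\sum_{p\text{ good}}b_p(w_p-1)\Bigr|\ge y\Bigr]\le2\exp\Bigl(-\rho\min\Bigl\{\frac{y^2}{8V},\frac y{4\beta}\Bigr\}\Bigr).$$

*Proof.* Condition on the points newer than $p$, and let $x=\rho\theta_p^2$. If $x=\infty$, then $w_p=1$. Otherwise, for $j\ge2$,

$$\mathrm E|w_p-1|^j=\frac{1-e^{-x}}{(e^x-1)^j}+e^{-x}\le\frac{1+(j-1)!}{x^{j-1}}\le\frac{j!}{x^{j-1}} .$$

Hence $\mathrm E\,e^{\xi(w_p-1)}\le e^{2\xi^2/x}$ for $|\xi|\le x/2$. Good points have $x\ge\rho\mu_p$. Multiplying from the newest point to the oldest, we find that the sum $Z$ in the claim satisfies $\mathrm E\,e^{\xi Z}\le e^{2\xi^2V/\rho}$ for $|\xi|\le\rho/(2\beta)$. Now apply Markov's inequality with $\xi=\pm\min\{\rho y/(4V),\ \rho/(2\beta)\}$. □

Let $w(G)$ denote the total weight of a group $G$. For large $c_0$, the following hold with probability at least $1-\delta/3$:

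$$\bigl|w(G)-|G|\bigr|\le2\varepsilon|G|\ \text{ for all }G,\qquad\sum_{p\text{ bad}}(1+w_p)e_p^2\le\varepsilon^2\,\mathrm{OPT},\qquad\sum_pw_pe_p^2\le62\,\mathrm{OPT}. \tag{5}$$

To verify this, note that $\mathrm E[(1+w_p)\mathbf 1_{p\text{ bad}}]\le2e^{-\rho/6}$. By Markov's inequality, except with probability $O(k\varepsilon^{-2}e^{-\rho/6})$, the middle bound holds and the bad points change each $w(G)-|G|$ by at most $\varepsilon|G|$.

For the good points of a group $G$, use Claim 4.3 with $b_p=\mathbf 1_{p\in G}$, $\beta=40|G|$, $V=40|G|^2$, and $y=\varepsilon|G|$. For the last bound, use it with $b_p=e_p^2$, $\beta=40\,\mathrm{OPT}/k$, $V=2400\,\mathrm{OPT}^2/k$, and $y=\mathrm{OPT}$. If $\mathrm{OPT}=0$, this last step is not needed. Each of these $O(k)$ applications fails with probability at most $2e^{-\Omega(\rho\varepsilon^2)}$.

Now let $C$ be a center set, let $\Phi=\mathrm{cost}(P,C)\ge\mathrm{OPT}$, and let $d_p=\mathrm D(f(p),C)$. We have $|\mathrm D(p,C)-d_p|\le e_p$, and therefore

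$$\sum_pd_p^2\le2\Phi+120\,\mathrm{OPT}\le122\,\Phi. \tag{6}$$

The value $d_p$ is constant on each group. So under (5), $\sum_pw_pd_p^2$ is within a factor $1\pm2\varepsilon$ of $\sum_pd_p^2$. This gives (b), since

$$\mathrm{cost}_w(P,C)\le2\sum_pw_p(d_p^2+e_p^2)=O(\Phi),\qquad\Phi\le4\sum_pw_pd_p^2+120\,\mathrm{OPT}\le8\,\mathrm{cost}_w(P,C)+O(\mathrm{OPT}).$$

For (c), we subtract the cost of the representative, as Feldman and Langberg [2011] do. Put $g_p=\mathrm D^2(p,C)-d_p^2$, so that $|g_p|\le e_p(2d_p+e_p)$. Then

$$\mathrm{cost}_w(P,C)-\Phi=\sum_p(w_p-1)d_p^2+\sum_p(w_p-1)g_p .$$

Under (5), the first sum is $O(\varepsilon\Phi)$ in absolute value. We split the second sum by comparing $e_p$ with $\varepsilon d_p$, following Claims 3.3 and 3.4 of Ackermann et al. [2012].

Points with $e_p\le\varepsilon d_p$ have $|g_p|\le3\varepsilon d_p^2$. By (5) and (6), they contribute $O(\varepsilon\Phi)$.

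The other points have $|g_p|\le3e_p^2/\varepsilon$, and they exist only if $\mathrm{OPT}>0$. By (5), the bad ones contribute at most $3\varepsilon\,\mathrm{OPT}$. For the good ones, we apply Claim 4.3 with $b_p=g_p\mathbf 1_{e_p>\varepsilon d_p}$ and

$$\beta=\frac{120\,\mathrm{OPT}}{\varepsilon k},\qquad V=\frac{40\,\mathrm{OPT}}k\sum_p(2d_p+e_p)^2=O(\Phi^2/k),\qquad y=\varepsilon\Phi .$$

They contribute at most $\varepsilon\Phi$, except with probability $2e^{-\Omega(\rho\varepsilon^2k)}$. This is the only event that depends on $C$. A union bound over $\mathcal C$ and a rescaling of $\varepsilon$ complete the proof. □

### 4.2. Consequences

**Corollary 4.4.** *Let $0<\varepsilon,\delta\le1/4$. With probability at least $1-\delta$, a list of $O(m\log(n\Delta/\delta))$ points gives the following for a window.*

*(i) A constant-factor approximation with $k$ centers, for $m=k\log(k/\delta)$.*

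*(ii) A $(k,\varepsilon)$-coreset in a metric space with $N\ge k$ points, for $m=k\varepsilon^{-2}\log(N/\delta)$.*

*(iii) A $(k,\varepsilon)$-coreset in $\mathbb R^d$, for*

$$m=\frac k{\varepsilon^2}\Bigl(\min\Bigl\{d,\frac{\log n}{\varepsilon^2}\Bigr\}\log\frac1\varepsilon+\log\frac{k\log(n\Delta)}\delta\Bigr).$$

For comparison with (ii), coresets in $N$-point metric spaces need $\Omega(k\varepsilon^{-2}\log N)$ points in the worst case even without streaming [Cohen-Addad et al. 2022].

*Proof.* For (i), take $\varepsilon=1/4$ and $|\mathcal C|=1$. Run a constant-factor algorithm, such as local search [Gupta and Tangwongsan 2008], on the weighted points, and apply (b). For (ii), let $\mathcal C$ consist of all center sets, of which there are at most $N^k$.

For (iii), we discretize the centers by exponential grids, as in Har-Peled and Mazumdar [2004]. We keep the notation of Section 4.1 and assume (5). Let $F$ be the set of representatives. If $\mathrm{OPT}=0$, or if all centers of $C$ have distance at least $\Delta/\varepsilon$ from $F$, then $e_p\le\varepsilon d_p$ for all $p$. In that case, (5) alone bounds the error. Otherwise, centers farther than $3\Delta/\varepsilon$ from $F$ serve no point and can be omitted.

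By Narayanan and Nelson [2019], or by taking the identity, there is a map $\psi:\mathbb R^d\to\mathbb R^{d'}$ with $d'=O(\min\{d,\varepsilon^{-2}\log n\})$ such that

$$\mathrm D(p,c)\le\|\psi(p)-\psi(c)\|\le(1+\varepsilon)\mathrm D(p,c)\quad\text{for all }p\in P,\ c\in\mathbb R^d .$$

Let $R^2=\mathrm{OPT}/|P|$. Two different locations share an optimal center, so $R^2\ge1/(2n)$. For $f\in F$ and $j\ge0$, cover the ball of radius $2^{j+1}R$ around $\psi(f)$ by at most $(5/\varepsilon)^{d'}$ balls of radius $\varepsilon2^jR$.

Label a center $c$ by its nearest $f\in F$, by the least $j\ge0$ with $\mathrm D(c,f)\le2^jR$, and by a covering ball that contains $\psi(c)$. There are $O(k\log(n\Delta/\varepsilon))\cdot(5/\varepsilon)^{d'}$ labels. Let $\mathcal C$ contain one center set for each set of labels that occurs.

For every $p$, we have $2^jR\le R+2(\mathrm D(p,c)+e_p)$. So two centers $c,c'$ with the same label satisfy

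$$\mathrm D(p,c')\le\mathrm D(p,c)+5\varepsilon\bigl(\mathrm D(p,c)+e_p+R\bigr).$$

If $C'\in\mathcal C$ has the same labels as $C$, it follows that

$$|\mathrm D^2(p,C)-\mathrm D^2(p,C')|=O(\varepsilon)\bigl(\mathrm D^2(p,C')+e_p^2+R^2\bigr).$$

By (5) and (b), the right side sums to $O(\varepsilon)\,\mathrm{cost}(P,C')$, with or without the weights. Hence (c) extends from $C'$ to $C$ after rescaling $\varepsilon$. □

The *online sensitivity* of $p_i$ in a sequence $p_1,\dots,p_n$ is the supremum of $\mathrm D^2(p_i,C)/\mathrm{cost}(\{p_1,\dots,p_i\},C)$ over all center sets of positive cost.

**Corollary 4.5.** *If all nonzero distances among $p_1,\dots,p_n$ lie in $[1,\Delta]$, then the online sensitivities sum to $O(k\log(n\Delta))$.*

*Proof.* Feed the sequence in reverse order to the algorithm with $\rho=1$. In the end, each set $P=\{p_1,\dots,p_i\}$ is a window. For $p=p_i$, Lemma 4.2 and (6) give

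$$\mathrm D^2(p,C)\le2e_p^2+80\mu_p\,|G(p)|\,d_p^2=O(\mu_p)\cdot\mathrm{cost}(P,C).$$

The point is stored with probability at least $(1-e^{-1/6})(1-e^{-\mu_p})=\Omega(\mu_p)$. So the sum of the sensitivities is $O(\mathrm E|S|)$, and Theorem 3.1 applies with $2k$ in place of $k$. □

## 5. LOWER BOUND

We consider algorithms that return only stored input points as centers and cannot recover a point once they have discarded it. Their other computation is unrestricted. The bound holds even if all queries concern the window of length exactly $n$.

**Theorem 5.1.** *Let $2\le k\le\sqrt n$, $\Delta\ge2$, and $\alpha\ge1$. Suppose that for each window $P$ of length $n$, such an algorithm returns, with probability at least $1/2$, any number of centers of cost at most $\alpha\cdot\mathrm{cost}^*_k(P)$. Then on some stream in a Euclidean space of dimension $O(k\log(n\Delta))$, there is a time at which it stores*

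$$\Omega\Bigl(\frac{\min\{n,\ k\log(n\Delta)\}}{\log(2\alpha)}\Bigr)$$

*points in expectation.*

*Proof.* Let $B=\lceil2\alpha\rceil+1$. We use $L$ blocks with $k-1$ locations each. All locations lie on different coordinate axes. For block $g\in\{1,\dots,L\}$, we consider two designs.

(1) Each location has norm $1$ and occurs $B^{g-1}$ times. We take $L=\max\{1,\lfloor\log_B(n/k)\rfloor\}$.

(2) Each location has squared norm $B^{g-1}$ and occurs once. We take $L=\min\{\lfloor n/k\rfloor,\ 1+\lfloor\log_B(\Delta^2/2)\rfloor\}$.

In both designs, the blocks have at most $n$ points in total. All nonzero distances, including those to the origin, lie in $[1,\Delta]$. We use the design with the larger $L$. Since $n/k\ge\sqrt n$, the product $(k-1)L$ is at least a constant times the bound in the theorem.

The stream presents the blocks $L,L-1,\dots,1$, ending at time $T_0$. It then continues with copies of the origin. For each $g$, there is a time not before $T_0$ at which the window $P_g$ of length $n$ consists of the blocks $g,\dots,1$ and possibly copies of the origin. Taking the origin and block $g$ as centers shows that

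$$\mathrm{cost}_k^*(P_g)\le(k-1)\sum_{1\le h<g}B^{h-1}<\frac{(k-1)B^{g-1}}{2\alpha}.$$

Each location of block $g$ that is not returned costs at least $B^{g-1}$. A successful answer must therefore contain more than half of these locations. They do not occur after $T_0$, so they were stored at time $T_0$. Summing over $g$, the expected number of points stored at that time is at least $(k-1)L/4$. □

The theorem also applies to exact seeding. Let $k\ge4$. By Lemma 2.2 and Markov's inequality, a seed of size $k$ has cost $O(\mathrm{cost}^*_{\lfloor k/2\rfloor}(P))$ with probability at least $1/2$. For $k\in\{2,3\}$, the first bound of Lemma 2.2 is already a constant.

The list of WindowKM++ never has more than $n$ points after an update. So for $2\le k\le\sqrt n$ and unrestricted dimension, Theorems 3.1 and 5.1 show that

$$\Theta\bigl(\min\{n,\ k\log(n\Delta)\}\bigr)$$

stored points are necessary and sufficient in expectation, both for exact $k$-means++ seeding and for constant-factor approximation with $2k$ centers.
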